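# Conditional average treatment effect estimation from a marginal odds-ratio without ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized trials often publish only a marginal odds-ratio, whereas treatment decisions call for the conditional average treatment effect (CATE). Van Amsterdam and Ranganath proved that an observational model constrained to match this odds-ratio is consistent when there is no unobserved confounding. We impose the constraint differently and obtain consistency under strictly weaker causal assumptions. Treatment may depend on unobserved risk, provided that treated and untreated patients with the same covariates would benefit equally on average, and that either the conditional odds-ratio or its confounding bias is constant. The original estimator can be inconsistent in this setting for every choice of its penalty. Next, we allow all of these assumptions to fail. We determine the minimax error in terms of the sample size, the effect size and the size of each violation, and show that the new estimator attains it. Finally, suppose that the conditional odds-ratio is constant and that the effects in the treated and untreated merely share a sign. We give a closed-form CATE approximation whose error is quadratic in the trial's log odds-ratio, however strong the confounding, and whose leading constant is optimal.

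## 1 Introduction

A patient choosing between two treatments needs to know how much each would change their own risk. A randomized controlled trial (RCT) is seldom large enough to say, and often only its overall odds-ratio is available. Observational studies are larger, but treatment in them may depend on a prognosis that was never recorded. Some clinical tools combine the two sources by fixing the trial's relative effect as an *offset* in an observational risk model [2].

Van Amsterdam and Ranganath [1] pointed out that the offset must be a conditional odds-ratio, while the trial supplies a marginal one. Their *marginally constrained model* (MCM) penalizes the likelihood for disagreement with the marginal odds-ratio. Their main theorem shows that the MCM is consistent under strong ignorability, positivity, correct specification and regularity conditions. As they note, unconstrained maximum likelihood is then consistent too, so the theorem does not need the trial. For confounded data they give a counterexample for the offset method, together with simulations in which constrained models usually improve on reporting the average treatment effect (ATE) to everyone.

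In this work we determine how much confounding the trial's single number can correct. We introduce the *recalibrated marginally constrained model* (R-MCM). It is consistent in the setting of the theorem of [1], and we give a necessary and sufficient condition for its consistency without ignorability (Theorem 1). The MCM does not share this robustness (Proposition 1).

We then turn to error rates. Theorem 2 gives a finite-sample bound for the R-MCM and a matching lower bound for all estimators, across the range from no confounding to unrestricted confounding. Theorem 3 finds the exact leading constant under a sign condition, and shows when the ATE can provably be improved on.

## 2 Offset models and selection on gains

Let $T$ be a binary treatment, $X$ a finite-valued or Euclidean covariate with law $P$, and $Y_0,Y_1$ binary potential outcomes. We observe $2n$ independent copies of $(X,T,Y)$, where $Y=Y_T$. The causal risks, the CATE and the conditional log odds-ratio are

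$$\mu_t(x)=\Pr(Y_t=1\mid x),\qquad \tau=\mu_1-\mu_0,\qquad \beta=\operatorname{logit}\mu_1-\operatorname{logit}\mu_0 .$$

The *offset assumption* says that $\beta$ is constant. The observable functions are

$$\pi(x)=\Pr(T=1\mid x),\quad m(x)=\Pr(Y=1\mid x),\quad q_t(x)=\Pr(Y=1\mid T=t,x),$$

and $\beta^{\rm obs}=\operatorname{logit}q_1-\operatorname{logit}q_0$.

Write $Qf=\int f\,dQ$ and $v(y)=y(1-y)$, and let $\|\cdot\|$ be the $L^2(P)$ norm. A pair of risk functions $g=(g_0,g_1)$ implies the marginal log odds-ratio

$$M_Q(g)=\operatorname{logit}Qg_1-\operatorname{logit}Qg_0 .$$

As in [1], an RCT in the same population reports the finite number $\gamma=M_P(\mu)$. Error is measured by the precision in estimating heterogeneous effects [3], $\operatorname{PEHE}(g)=\|g_1-g_0-\tau\|$.

### 2.1 Two components of confounding

We describe confounding by the two functions

$$B=\beta^{\rm obs}-\beta,\qquad S(x)=\operatorname{Cov}(T,Y_1-Y_0\mid X=x).$$

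The first is a confounding function of the kind used in sensitivity analysis [4]. The second measures *selection on gains* [5]. Strong ignorability, $(Y_0,Y_1)\perp T\mid X$, makes both zero. The condition $S=0$ alone still allows sicker patients to be treated more often, because it asks only that $T$ have the same conditional covariance with both potential outcomes.

Taking conditional expectations in $Y=Y_0+T(Y_1-Y_0)$ gives

$$m=(1-\pi)\mu_0+\pi\mu_1+S. \tag{1}$$

For an offset model with unrestricted untreated risk, the population score equation is $m=(1-\pi)g_0+\pi g_1$ [1, Appendix A.4]. With the correct offset, it is therefore biased only through $S$. Indeed, the nonzero derivative in Example 1 of [1] equals $S$.

We will also use Manski's bounds [6]. A pair $\mu$ is compatible with an observational law exactly when

$$\Pr(T=t,Y=1\mid x)\le\mu_t(x)\le 1-\Pr(T=t,Y=0\mid x),\qquad t=0,1. \tag{2}$$

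To realize such a pair, draw each missing potential outcome given $(X,T)$ with the probability required to produce $\mu_t$.

## 3 Recalibrated marginally constrained models

### 3.1 Using the marginal odds-ratio to choose the offset

The MCM maximizes $L_n(g)-\lambda(M_n(g)-\gamma)^2$ over a family $\mathcal G$. Here $L_n$ is the average log-likelihood and $M_n$ uses the empirical covariate law. The penalty acts on every parameter, including the untreated risks, and so it disturbs the score equation above. We preserve that equation and let the trial choose only the offset.

For $a\in[0,1]$, $y\in(0,1)$ and $b\in\mathbb R$, let $G_0(a,y,b)$ and $G_1(a,y,b)$ be the unique solution in $(0,1)^2$ of

$$(1-a)G_0+aG_1=y,\qquad \operatorname{logit}G_1-\operatorname{logit}G_0=b .$$

This is the classical description of a two-by-two table by its margins and odds-ratio [7]. The R-MCM is computed in three steps.

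1. From the first $n$ observations, compute estimates $\hat\pi\in[0,1]$ and $\hat m\in(0,1)$. Choose a real function $\hat w$ that estimates $\beta$ up to an additive constant.
2. For $c\in\mathbb R$, put $g^c_t=G_t(\hat\pi,\hat m,\hat w+c)$. These functions are monotone in $c$, and we define $g^{\pm\infty}$ as their limits.
3. Let $P_n$ be the empirical law of the remaining $n$ covariates, and return

$$\hat g=g^{\hat c},\qquad \hat c=\sup\{c\in\mathbb R: M_{P_n}(g^c)\le\gamma\},\qquad \sup\emptyset=-\infty. \tag{3}$$

The map $c\mapsto M_{P_n}(g^c)$ is continuous and strictly increasing. Thus $\hat c$ solves the constraint whenever a solution exists, and it can be found by bisection. A similar search is used to simulate data with a prescribed marginal odds-ratio [8].

Under the offset assumption one takes $\hat w=0$. Otherwise one can take the log odds-ratio of the maximum-likelihood fit in $\mathcal G$.

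**Theorem 1 (informal).** *Let $\hat\pi$ and $\hat m$ be consistent. The R-MCM is consistent under the assumptions of the theorem of [1]. Without ignorability, it is consistent for $\mu$ if and only if $S=0$ and $\hat w$ is consistent for $\beta$ up to an additive constant. In particular, it suffices that $S=0$ and that either $\beta$ or $B$ is constant.*

The formal statement and proof are in Appendix A.1. Estimators of $\pi$ and $m$ that are consistent for every distribution exist [9], so the first requirement does not restrict the data. When $\beta$ is constant, neither positivity nor a model for the untreated risk is needed.

### 3.2 The original constraint is not enough

**Proposition 1.** *Let $X$ be finite and $0<\mu_t<1$. Suppose that $\beta$ is a nonzero constant, $\mu_0$ is not constant, $S=0$ and $\mathbb E\operatorname{Cov}(T,Y_1\mid X)\ne0$. Consider the MCM over the saturated family, or over the family $\operatorname{logit}g_t(x)=\eta_x+bt$ (the CR-MCM of [1]). It is inconsistent for $\mu$ for every sequence of penalties, including data-dependent penalties and the exact constraint.*

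The proof is in Appendix A.2.

**Example 1.** Let $X$ and $T$ be independent fair coins. Let $(\mu_0,\mu_1)$ be $(1/5,1/3)$ in one stratum and $(1/3,1/2)$ in the other, and put $q_0=q_1=(\mu_0+\mu_1)/2$. These values satisfy (2). Treatment doubles the odds in both strata, but confounding hides the effect completely. We have $S=0$ and $\beta=-B=\log2$. The R-MCM is consistent for $\mu$ with either choice of $\hat w$, and neither estimator of [1] is.

## 4 CATE approximation under general unobserved confounding

### 4.1 The minimax error

The conditions of Theorem 1 will rarely hold exactly. Writing $\operatorname{osc}$ for essential supremum minus essential infimum, we bound their violations by

$$\operatorname{osc}\beta\le h,\qquad \operatorname{SD}(B(X))\le\kappa,\qquad \|S\|\le s. \tag{4}$$

The mean of $B$ is not restricted. Let $r_n$ be the usual regression rate. It is $\sqrt{d/n}$ for a covariate with $d$ levels, and $n^{-\alpha/(2\alpha+d)}$ for $\alpha$-smooth regressions in $d$ dimensions.

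**Theorem 2 (informal).** *When probabilities are bounded away from zero and one, the smallest worst-case expected PEHE under (4) is of order*

$$\min\{h,\ \kappa+r_n\}+(|\gamma|+h)(s+r_n). \tag{5}$$

*The R-MCM attains this order without knowing $\kappa$ or $s$.*

Appendix A.3 gives the formal version. Its upper bound allows arbitrary first-stage estimators and a noisy trial estimate. There are three consequences.

First, uniformly consistent CATE estimation over these classes is possible exactly when $\min\{h,\kappa\}=0$ and $(|\gamma|+h)s=0$. Apart from the case of no treatment effect, these are the two sufficient conditions in Theorem 1.

Second, for $\kappa=s=0$ the rate is $\min\{h,r_n\}+|\gamma|r_n$, and the lower bound uses only ignorable distributions. The confounding allowed in Theorem 1 therefore costs nothing in rate.

Third, under the offset assumption the rate is $|\gamma|(s+r_n)$, whatever the bias $B$.

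### 4.2 Effects of the same sign and the ATE-baseline

Call a distribution *concordant* if $m(X)$ lies between $\mu_0(X)$ and $\mu_1(X)$ almost surely. We have

$$m-\mu_0=\mathbb E[T(Y_1-Y_0)\mid X],\qquad \mu_1-m=\mathbb E[(1-T)(Y_1-Y_0)\mid X].$$

Concordance thus says that the conditional effects in the treated and untreated do not have opposite signs. It follows from $S=0$. It also holds if ignorability holds given $X$ and an unobserved $U$, and $U$ does not change the sign of the effect. The influence of $U$ on treatment and on risk can be arbitrarily strong. This covers the design in Section 5.3 of [1].

Concordance gives $|S|\le|\tau|$ by (1). Under the offset assumption, the minimax rate is then $\gamma^2+|\gamma|r_n$ (see the end of Appendix A.3). The term $\gamma^2$ can be determined more precisely. Define

$$\tau^\circ(x)=2\sinh(\gamma/2)\,\frac{\operatorname{Var}(Y)}{\mathbb E\operatorname{Var}(Y\mid X)}\,\operatorname{Var}(Y\mid X=x). \tag{6}$$

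This formula does not use the observed treatments.

**Theorem 3 (informal).** *Under the offset assumption and concordance, $\tau^\circ$ is within a factor $e^{|\beta|+|\gamma|/2}$ of the CATE at almost every $x$. For a fixed observational law, its worst-case PEHE is $K\gamma^2+O(|\gamma|^3)$ for an explicit $K$, and no approximation has a smaller leading constant.*

The formal version is in Appendix A.4. By comparison, the ATE-baseline has PEHE $\operatorname{SD}(\tau(X))$, which is of order $|\gamma|$ unless $\operatorname{Var}(Y\mid X)$ is constant. For small effects, (6) therefore removes all but an $O(|\gamma|)$ fraction of the baseline's error.

## 5 Discussion

A published marginal odds-ratio can replace part of the ignorability assumption, and (5) gives the error that remains when the replacement is imperfect.

Earlier work on external summaries is mainly concerned with the precision of quantities that the individual-level data already identify [10, 11, 12]. Methods that correct observational bias with a trial typically use its individual records [13, 14, 15]. The idea of learning a simple bias function from an experiment comes from that literature. Our constant-$B$ case is a version on the odds scale that needs only one summary.

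Aloui et al. [16] use trial outcomes without covariates, but the error bound for their practical method contains the nonvanishing term $\sqrt{\operatorname{Var}(Y_t)}$. Shook-Sa et al. [17] combine summary risk or hazard ratios with a sample of treated patients. Liu et al. [18] identify effects on the treated from stable multiplicative confounding and a quasi-instrument. We know of no earlier minimax result for CATE estimation from confounded data and a marginal odds-ratio.

Our results have limits. The bound $h$ must come from subject knowledge, and the trial must represent the observational population. The constants in Theorem 2 depend on how close probabilities come to zero and one. We do not claim that the R-MCM has the smallest asymptotic variance under ignorability, and we report no simulations.

## References

1. van Amsterdam WAC, Ranganath R. Conditional average treatment effect estimation with marginally constrained models. Journal of Causal Inference. 2023. arXiv:2204.13975.
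2. Candido dos Reis FJ, et al. An updated PREDICT breast cancer prognostication and treatment benefit prediction model with independent validation. Breast Cancer Research. 2017;19:58.
3. Hill JL. Bayesian nonparametric modeling for causal inference. Journal of Computational and Graphical Statistics. 2011;20:217–240.
4. Robins JM, Rotnitzky A, Scharfstein DO. Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In: Statistical Models in Epidemiology, the Environment, and Clinical Trials. Springer; 2000.
5. Heckman JJ, Urzua S, Vytlacil E. Understanding instrumental variables in models with essential heterogeneity. Review of Economics and Statistics. 2006;88:389–432.
6. Manski CF. Nonparametric bounds on treatment effects. American Economic Review. 1990;80:319–323.
7. Plackett RL. A class of bivariate distributions. Journal of the American Statistical Association. 1965;60:516–522.
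8. Austin PC, Stafford J. The performance of two data-generation processes for data with specified marginal treatment odds ratios. Communications in Statistics: Simulation and Computation. 2008;37.
9. Stone CJ. Consistent nonparametric regression. Annals of Statistics. 1977;5:595–620.
10. Chatterjee N, Chen YH, Maas P, Carroll RJ. Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. Journal of the American Statistical Association. 2016;111:107–117.
11. Hu W, Wang R, Li W, Miao W. Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.
12. Yang Y, Dempsey W, Mukherjee B. Data integration for estimating subgroup-specific conditional average treatment effects (CATEs) using coarsened external information in randomized trials. arXiv:2604.20667.
13. Kallus N, Puli AM, Shalit U. Removing hidden confounding by experimental grounding. NeurIPS 2018. arXiv:1810.11646.
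14. Yang S, et al. Data fusion methods for the heterogeneity of treatment effect and confounding function. arXiv:2007.12922.
15. Li HH. Transporting treatment effects by calibrating large-scale observational outcomes. arXiv:2605.07285.
16. Aloui A, Dong J, Hasan A, Tarokh V. Conditional average treatment effect estimation under hidden confounders. UAI 2025. arXiv:2506.12304.
17. Shook-Sa BE, et al. Transporting summary measures of relative effects from randomised trials to the treated patient population: an application to breast cancer endocrine therapy. arXiv:2609.24305.
18. Liu Z, Sun B, Ye T, Richardson D, Tchetgen Tchetgen E. Quasi instrumental variable methods for stable hidden confounding and binary outcomes. arXiv:2508.16096.
19. Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.
20. Manski CF. Monotone treatment response. Econometrica. 1997;65:1311–1334.

## A Appendix

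Throughout, $F=G_1-G_0$ and $\tau^c=g_1^c-g_0^c$.

### A.1 Consistency of recalibrated marginally constrained models

For random functions, $f_n\to f$ means that $f_n(X)-f(X)\to0$ in probability, with $X$ independent of the data. For uniformly bounded functions this is equivalent to $\mathbb E\|f_n-f\|\to0$.

The *likelihood choice* of $\hat w$ is the log odds-ratio of a fit $\check g\in\mathcal G$ that maximizes $L_n$ on the first half of the data, up to $o_p(1)$. Fitted values of exactly $0$ or $1$ are first moved inward by $1/(n+2)$. Call $\mathcal G$ *regular* if $q\in\mathcal G$ and $L_n$ converges uniformly in probability on $\mathcal G$ to its finite expectation $L$.

**Theorem 1 (formal version).** *Assume $\hat\pi\to\pi$ and $\hat m\to m$, and let $\hat w$ depend only on the first half of the data.*

*(a) Under strong ignorability, positivity ($0<\pi<1$ almost surely) and regularity of $\mathcal G$, the likelihood choice gives $\hat g\to\mu$.*

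*(b) Suppose only that $0<\mu_t<1$ almost surely. Then $\hat g\to\mu$ if and only if $S=0$ almost surely and $\hat w+c_n\to\beta$ for some real, possibly data-dependent, $c_n$.*

*(c) The condition on $\hat w$ in (b) holds for $\hat w=0$ if $\beta$ is constant. It holds for the likelihood choice if positivity holds, $0<q_t<1$, $\mathcal G$ is regular and $B$ is constant.*

*Proof.* We use Lemmas 1 and 2 below. We first show that

$$\max_t\sup_{c\in[-\infty,\infty]}|(P_n-P)g_t^c|\overset p\to0. \tag{7}$$

Condition on the first half of the data. The map $c\mapsto Pg_t^c$ is continuous and monotone, with values in $[0,1]$. Choose $J+1$ ordered points, including $\pm\infty$, with consecutive values differing by at most $1/J$. By pointwise monotonicity, the supremum is at most $1/J$ plus the maximum over these points. Its expectation is thus at most $1/J+(J+1)/\sqrt n$. This proves (7).

Next we claim that

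$$g^{c_n}\to\mu\text{ for some real }c_n\quad\Longrightarrow\quad\hat g\to\mu. \tag{8}$$

By (7), $P_ng_t^{c_n}\to P\mu_t\in(0,1)$ in probability, so $M_{P_n}(g^{c_n})\to\gamma$. Lemma 2(i) gives $P_n|D|\to0$ for $D=\tau^{\hat c}-\tau^{c_n}$. Since $D$ has constant sign, (7) gives $P|D|\to0$. As $|\hat g_t-g_t^{c_n}|\le|D|$, the claim follows.

If $\mathcal G$ is regular, Pinsker's inequality gives

$$2P[(1-\pi)(\check g_0-q_0)^2+\pi(\check g_1-q_1)^2]\le L(q)-L(\check g)\le2\sup_{\mathcal G}|L_n-L|+o_p(1).$$

Under positivity it follows that $\check g\to q$. Moving the boundary values does not affect this.

(a) Here $q=\mu$ and $S=0$. The pairs $g^0$ and $\check g$ have the same odds-ratio, so their two coordinate differences have the same sign. Hence, by (1),

$$(1-\hat\pi)|g_0^0-\check g_0|+\hat\pi|g_1^0-\check g_1|=|\hat m-(1-\hat\pi)\check g_0-\hat\pi\check g_1|\to0 .$$

Positivity gives $g^0\to\mu$, and (8) applies.

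(b) If $S=0$, then $\mu_t=G_t(\pi,m,\beta)$ by (1). If also $\hat w+c_n\to\beta$, continuity gives $g^{c_n}\to\mu$, and (8) applies.

Conversely, suppose $\hat g\to\mu$. Passing to the limit in $(1-\hat\pi)\hat g_0+\hat\pi\hat g_1=\hat m$ gives $S=0$. When $\hat c$ is infinite, at every $x$ some coordinate of $\hat g(x)$ is $0$ or $1$. So $\hat c$ is finite with probability tending to one. Take $c_n=\hat c$ on this event and $c_n=0$ otherwise. On this event $\hat w+c_n=\operatorname{logit}\hat g_1-\operatorname{logit}\hat g_0$, and hence $\hat w+c_n\to\beta$.

(c) In the first case take $c_n=\beta$. In the second case $\hat w\to\beta^{\rm obs}$, so take $c_n=-B$. ∎

**Lemma 1.** *The functions $G_t$ are well defined and smooth, with $G_0=y-aF$ and $G_1=y+(1-a)F$. Put $v_t=v(G_t)$ and $W=(1-a)v_0+av_1$. Then*

$$\partial_bF=\frac{v_0v_1}{W},\qquad \partial_yF=\frac{v_1-v_0}{W}.$$

*Consequently $e^{-|b|}v(y)\le\partial_bF\le1/4$ and $|\partial_yF|\le e^{|b|}-1$.*

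*Proof.* Let $\sigma$ be the logistic function, and write $G_0=\sigma(\eta)$ and $G_1=\sigma(\eta+b)$. Their weighted average has positive derivative in $\eta$ and range $(0,1)$. This gives existence, uniqueness and smoothness.

At fixed $a$,

$$dy=W\,d\eta+av_1\,db,\qquad dF=(v_1-v_0)\,d\eta+v_1\,db.$$

Eliminating $d\eta$ gives the two derivatives. Both $W$ and $v_0v_1/W$ lie between $v_0$ and $v_1$. The function $\log v(\sigma(\cdot))$ is 1-Lipschitz, and $\operatorname{logit}y$ lies between $\eta$ and $\eta+b$. So $v_0$, $v_1$ and $v(y)$ are within a factor $e^{|b|}$ of each other, which gives the bounds. ∎

**Lemma 2.** *Fix $\hat\pi,\hat m,\hat w$, and define $\hat c$ by (3) with a probability measure $Q$ in place of $P_n$ and a real target $\hat\gamma$ in place of $\gamma$. For $c^*\in\mathbb R$, let $D=\tau^{\hat c}-\tau^{c^*}$. Then $D$ has constant sign and $\sum_t|g_t^{\hat c}-g_t^{c^*}|=|D|$. Moreover:*

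*(i) $4Q|D|\le|M_Q(g^{c^*})-\hat\gamma|$.*

*(ii) If $0<\mu_t<1$ and $\Delta=\hat m-(1-\hat\pi)\mu_0-\hat\pi\mu_1$, then*

$$Q|D|\le e^{|\gamma|}Q|\tau^{c^*}-\tau|+(e^{|\gamma|}-1)|Q\Delta|+\tfrac14|\hat\gamma-\gamma|+\tfrac14|M_Q(\mu)-\gamma| .$$

*Proof.* By Lemma 1, $\tau^c$ is strictly increasing in $c$, $g_1^c$ is nondecreasing and $g_0^c$ is nonincreasing. This gives the first assertions.

Suppose $\hat c>c^*$. The case $\hat c<c^*$ is the same with signs reversed, and equality is trivial. Take $c\in(c^*,\hat c)$, so that $M_Q(g^c)\le\hat\gamma$ and $D_c=\tau^c-\tau^{c^*}>0$. It suffices to bound $QD_c$ and let $c\uparrow\hat c$.

Since $\operatorname{logit}'\ge4$, we have $4QD_c\le M_Q(g^c)-M_Q(g^{c^*})$. This gives (i).

For (ii), choose the weight $a=Q(\hat\pi D_c)/QD_c\in[0,1]$, and put

$$y'=(1-a)Qg_0^c+aQg_1^c,\qquad y=(1-a)Q\mu_0+aQ\mu_1 .$$

The choice of $a$ makes $Q[(a-\hat\pi)D_c]=0$. Therefore

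$$y'-y=Q\Delta+Q[(a-\hat\pi)(\tau^c-\tau)]=Q\Delta+Q[(a-\hat\pi)(\tau^{c^*}-\tau)].$$

By the definition of $F$,

$$Q\tau^c=F(a,y',M_Q(g^c))\le F(a,y',\hat\gamma),\qquad Q\tau=F(a,y,M_Q(\mu)).$$

Move both third arguments to $\gamma$ and apply Lemma 1. This gives

$$Q\tau^c-Q\tau\le(e^{|\gamma|}-1)\big(|Q\Delta|+Q|\tau^{c^*}-\tau|\big)+\tfrac14|\hat\gamma-\gamma|+\tfrac14|M_Q(\mu)-\gamma|.$$

Adding $Q(\tau-\tau^{c^*})$ proves (ii). ∎

### A.2 The MCM is not consistent under these conditions

*Proof of Proposition 1.* Suppose the maximizer converges to $\mu$ in probability. With probability tending to one it is interior and satisfies $\nabla L_n=\nu_n\nabla M_n$ for a scalar $\nu_n$. For a finite penalty, $\nu_n=2\lambda_n(M_n-\gamma)$. For the exact constraint, $\nu_n$ is a Lagrange multiplier, which exists because $\nabla M_n\neq0$.

Both families allow a constant to be added to $\operatorname{logit}g_1$. The equation in this direction gives

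$$\nu_n\overset p\to\nu=\frac{\mathbb E[T(Y-\mu_1(X))]}{Pv(\mu_1)/v(P\mu_1)}.$$

The numerator is $\mathbb E\operatorname{Cov}(T,Y_1\mid X)$, so $\nu\ne0$.

Both families also allow the two logits at a single level $x$ to be shifted together. At each level of positive probability, the limit of this equation is, by (1),

$$0=S(x)=\nu\left[\frac{v(\mu_1(x))}{v(P\mu_1)}-\frac{v(\mu_0(x))}{v(P\mu_0)}\right].$$

Thus $v(\mu_1)/v(\mu_0)=e^\beta/[1+(e^\beta-1)\mu_0]^2$ is constant. Since $\beta\neq0$, this forces $\mu_0$ to be constant, a contradiction. ∎

### A.3 Finite-sample error and minimax rate

Fix $\epsilon\in(0,1/2)$ and put $\Lambda=4\log(1/\epsilon)$. Given an estimate $\hat\beta^{\rm obs}$ from the first half of the data, use

$$\hat w=\text{the truncation of }\ \hat\beta^{\rm obs}-P_n\hat\beta^{\rm obs}\ \text{ to }[-h,h]. \tag{9}$$

Let $\rho_m,\rho_\pi,\rho_\beta$ be the expected $L^2(P)$ errors of $\hat m,\hat\pi,\hat\beta^{\rm obs}$ as estimators of $m,\pi,\beta^{\rm obs}$. We consider two designs.

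- **Finite design.** $X$ has any law on $d$ levels, with $3\le d\le n$, and $r_n=\sqrt{d/n}$.
- **Smooth design.** $X$ is uniform on $[0,1]^d$, and $r_n=n^{-\alpha/(2\alpha+d)}$. The functions $\pi,q_0,q_1$ lie in the Hölder ball of order $\alpha>0$ and radius $R\ge1$. That is, their derivatives up to order $\ell=\lceil\alpha\rceil-1$ are bounded by $R$, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $R$.

In either design, let $\mathcal P$ be the set of laws of $(X,T,Y_0,Y_1)$ that satisfy (4), have $M_P(\mu)=\gamma$, and have $\pi,q_t,\mu_t\in[\epsilon,1-\epsilon]$. Setting $h$, $\kappa$ or $s$ equal to $\Lambda$ removes the corresponding restriction.

**Theorem 2 (formal version).** *Let $A=|\gamma|+h$.*

*(a) For any covariate law, suppose that $\mu_t,\hat m\in[\epsilon,1-\epsilon]$ and that (4) holds with $h\le\Lambda$. The R-MCM with (9), calibrated to any estimate $\hat\gamma$, satisfies*

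$$\mathbb E\operatorname{PEHE}(\hat g)\le C_\epsilon\Big[\min\{h,\kappa+\rho_\beta\}+A\big(s+\rho_m+A\rho_\pi+n^{-1/2}\big)+\mathbb E|\hat\gamma-\gamma|\Big].$$

*For $h=0$ we have $\hat w=0$, and no assumption on $B$ or on positivity is needed.*

*(b) Fix $\Gamma>0$ and $\epsilon\le\epsilon_0:=\sigma(-\Gamma-6)$. In either design, uniformly over $n$, $|\gamma|\le\Gamma$ and $h,\kappa,s\in[0,\Lambda]$,*

$$\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E\|\tilde\tau-\tau\|\asymp\min\{h,\kappa+r_n\}+A(s+r_n).$$

*The infimum is over all estimators, which may know $\gamma,h,\kappa,s$. The constants depend only on $\epsilon,\Gamma$ and, in the smooth design, on $\alpha,d,R$.*

*Proof of (a).* Constants $C$ depend only on $\epsilon$.

**Size of the effect.** Both $|\beta|$ and $|\gamma|$ are at most $\Lambda/2$. By the mean value theorem, $\tau=\theta\beta$ with $v(\epsilon)\le\theta\le1/4$. If $\beta$ takes both signs, then $|\beta|\le h$. Otherwise $|\gamma|\ge4|P\tau|\ge4v(\epsilon)\operatorname{ess\,inf}|\beta|$. In both cases,

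$$4\|\tau\|_\infty\le\|\beta\|_\infty\le CA .$$

**Error at a reference offset.** Take $c^*=P_n\beta$, and put $u=\hat w+c^*-\beta$ and $f=\hat\beta^{\rm obs}-\beta$. Since $|\beta-c^*|\le h$ and truncation is a contraction,

$$|u|\le\min\{2h,\ |f-P_nf|\}.$$

Given the first half of the data, the expectations of $P_n(f-P_nf)^2$ and $P(f-P_nf)^2$ are at most $2\operatorname{Var}_P(f)$. Also $\operatorname{SD}_P(f)\le\kappa+\|\hat\beta^{\rm obs}-\beta^{\rm obs}\|$. Hence

$$\mathbb E\|u\|+\mathbb EP_n|u|\le C\min\{h,\kappa+\rho_\beta\}.$$

By (1), the function $\Delta$ of Lemma 2 equals $\hat m-m+S+(\pi-\hat\pi)\tau$. It does not depend on the second half of the data, so

$$\mathbb E\|\Delta\|+\mathbb EP_n|\Delta|\le C(s+\rho_m+A\rho_\pi).$$

We have $\tau=F(\hat\pi,\hat m-\Delta,\beta)$ and $\tau^{c^*}=F(\hat\pi,\hat m,\beta+u)$. Change the second argument first and then the third. Lemma 1 gives

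$$|\tau^{c^*}-\tau|\le CA|\Delta|+|u|/4. \tag{10}$$

**Error from calibration.** Write

$$M_Q(\mu)=(Q\tau)\,\psi(Q\mu_0,Q\mu_1),\qquad \psi(y_0,y_1)=\int_0^1\frac{dz}{v(y_0+z(y_1-y_0))}.$$

The function $\psi$ is bounded and Lipschitz on $[\epsilon,1-\epsilon]^2$. Therefore

$$\mathbb E|M_{P_n}(\mu)-\gamma|\le C\|\tau\|_\infty n^{-1/2}\le CAn^{-1/2}.$$

Let $D=\tau^{\hat c}-\tau^{c^*}$ and $\xi=\min\{|\hat c-c^*|,1\}$. Lemma 1 and the bound $|D|\le2$ give $|D|\le2\xi$. For $|c-c^*|\le1$ we have $|\hat w+c|\le2\Lambda+1$. So Lemma 1 also gives $|D|\ge e^{-2\Lambda-1}v(\epsilon)\xi$ at every $x$. Thus $\|D\|_\infty\le CP_n|D|$, and

$$\operatorname{PEHE}(\hat g)\le\|\tau^{c^*}-\tau\|+CP_n|D|.$$

Lemma 2 is deterministic, so it applies with $Q=P_n$ although $\hat w$ depends on $P_n$. Use part (ii), insert (10), and take expectations. ∎

*Proof of (b), upper bound.* Regress $T$, $TY$ and $(1-T)Y$ on $X$.

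In the finite design, use cell means, with value $0$ in empty cells. For a cell of probability $p$, the count $N_x$ satisfies $\mathbb E(1+N_x)^{-1}\le1/(np)$. The integrated mean squared error is therefore $O(d/n)$.

In the smooth design, divide the cube into $J^d$ equal cubes, with $J=\lceil n^{1/(2\alpha+d)}\rceil$. Use the orthogonal series estimator on piecewise polynomials of degree $\ell$. The three regression functions are Hölder, so the squared bias is $O(J^{-2\alpha})$. The integrated variance is $O(J^d/n)$.

Truncate $\hat\pi$ to $[\epsilon,1-\epsilon]$. Obtain $\hat q_t$ by division and the same truncation, and form $\hat m$ and $\hat\beta^{\rm obs}$ from these. Then $\rho_m,\rho_\pi,\rho_\beta=O(r_n)$. Apply (a) with $\hat\gamma=\gamma$. ∎

*Proof of (b), lower bound.* By exchanging the treatments, we may assume $\gamma\ge0$. Write $r=r_n\le1$. Since $hr\le\Lambda\min\{h,r\}$, it suffices to prove four lower bounds, of orders

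$$\gamma r,\qquad\min\{h,r\},\qquad\min\{h,\kappa\},\qquad(\gamma+h)s.$$

We use Assouad's method [19], with alternatives that all have exactly the same $\gamma$.

**Perturbations.** Divide the covariate space into $N$ blocks of equal probability, with a function $\phi_j$ supported on block $j$.

In the finite design, a block consists of three equally likely levels, on which $\phi_j$ equals $-1,0,1$. Unused levels have probability zero.

In the smooth design, the blocks are equal cubes and $\phi_j$ is a rescaled copy of a fixed $C^\infty$ function $\phi$ with $|\phi|\le1$. We choose $\phi$ compactly supported in $(0,1)^d$, odd under $x_1\mapsto1-x_1$, and equal to $1$ on a ball.

For $\omega\in\{-1,1\}^N$, put $\zeta=\sum_j\omega_j\phi_j$. The law of $\zeta(X)$ does not depend on $\omega$ or $N$. It gives each of $-1,0,1$ probability at least some $p_*>0$.

For $\delta_1,\delta_2,\delta_3\in[0,1/16]$, set $\pi=1/2$ and

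$$\mu_t=G_t\big(\tfrac12,\ \tfrac14+\delta_1\zeta,\ c+\delta_2\zeta+\delta_3\zeta^2\big).$$

Then $3/8\le\mu_0+\mu_1\le5/8$. If $c\ge1/8$, we have $\mu_1\ge3/16$ and $\operatorname{logit}\mu_0\le\log(5/3)-c+1/8$. Hence $M_P(\mu)>c-3$. Symmetrically, $M_P(\mu)<c+3$ for $c\le-1/8$. We can therefore choose $c$ with $|c|\le\Gamma+3$ and $M_P(\mu)=\gamma$. This $c$ does not depend on $\omega$.

On the rectangle $3/16\le y\le5/16$, $|b|\le\Gamma+4$, we have $G_t(\frac12,y,b)\in[\epsilon_0,5/8]$. Put $v_*=v(\epsilon_0)$. Lemma 1 gives, on this rectangle,

$$\partial_bF\ge v_*,\qquad \partial_yF=\frac{(1-2y)F}{W}\ge\tfrac32v_*b\quad\text{for }b\ge0. \tag{11}$$

When $\delta_2=0$, write $\tau=\theta\beta$ with $v_*\le\theta\le1/4$. Since $P\tau\ge v_*\gamma$,

$$(c+\delta_3)P\theta=P\tau+\delta_3P[\theta(1-\zeta^2)]\ge v_*(\gamma+p_*\delta_3).$$

It follows that

$$c+\delta_3\ge4v_*(\gamma+p_*\delta_3). \tag{12}$$

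**Four families.** Let $\delta>0$ be a small constant, and put $q_t^\circ=G_t(\frac12,\frac14,c+\delta_3\zeta^2)$.

| Case | $\delta_1$ | $\delta_2$ | $\delta_3$ | $q$ | Target $\Theta$ |
|---|---|---|---|---|---|
| 1 | $\delta r$ | $0$ | $0$ | $\mu$ | $\gamma r$ |
| 2 | $0$ | $\delta\min\{h,r\}$ | $0$ | $\mu$ | $\min\{h,r\}$ |
| 3 | $0$ | $\delta\min\{h,\kappa\}$ | $0$ | $q^\circ$ | $\min\{h,\kappa\}$ |
| 4 | $\delta s$ | $0$ | $\delta h$ | $q^\circ$ | $(\gamma+h)s$ |

In Cases 1 and 2, take $N=\lfloor d/3\rfloor$ or $N=J^d$, according to the design, so that $N\ge nr^2/5$. Let treatment be randomized, so that $B=S=0$. Changing one sign changes $q_t$ by $O(\delta r)$ on one block. The Kullback–Leibler divergence between the two sample laws is $O(n\delta^2r^2/N)=O(\delta^2)$. For small $\delta$, their total variation distance is at most $1/2$.

In Cases 3 and 4, take $N=1$. The observational law does not depend on $\omega$. For small $\delta$ we have $|q_t^\circ-\mu_t|\le\epsilon_0$. Then $2\mu_t-q_t^\circ\in[0,1]$, which is condition (2), so the laws exist. They have $S=-\delta_1\zeta$ and $B=-\delta_2\zeta$.

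In every case, (4) holds for small $\delta$. In the smooth design, the perturbations entering $q_t$ have amplitude $O(\delta J^{-\alpha})$ at scale $1/J$ in Cases 1 and 2. They have amplitude $O(\delta)$ at scale $1$ in Cases 3 and 4. Since $G_t$ is smooth on the rectangle, the derivatives of $q_t$ of orders $1,\dots,\ell$ and the required Hölder constants are $O(\delta)$. Thus all the laws belong to $\mathcal P$ for one sufficiently small $\delta$.

**Separation.** On block $j$, $\tau$ depends on $\omega$ only through $\omega_j$. Where $|\phi_j|=1$, changing this sign changes $\tau$ by at least a constant times $\Theta$. In Cases 2 and 3 this follows from the first inequality in (11). In Cases 1 and 4 it follows from the second, with $b=c+\delta_3$, and from (12).

The two versions of $\tau$ on block $j$ are therefore at $L^1(P)$ distance at least $c_1\Theta/N$, for a constant $c_1>0$. The corresponding sample laws have total variation distance at most $1/2$. By the triangle inequality, any estimator has expected $L^1$ error at least $c_1\Theta/(4N)$ on this block, on average over $\omega_j$. Average over the other signs and sum over $j$. Since the $L^2$ norm dominates the $L^1$ norm, the minimax error is at least $c_1\Theta/4$. ∎

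**The concordant subclass.** Take $h=0$ and $\kappa=s=\Lambda$, and restrict $\mathcal P$ to concordant laws. Then $\|S\|\le\|\tau\|\le C|\gamma|$, so (a) gives the rate $\gamma^2+|\gamma|r_n$, even with $\hat\pi\equiv1/2$.

For the matching lower bound, use Case 1, and Case 4 with $\delta_1=\delta\gamma$ and $\delta_3=0$. Case 1 is ignorable and hence concordant. In Case 4, (12) gives $\tau\ge4v_*^2\gamma$. Thus $|S|\le\tau/2$ for small $\delta$, which is concordance when $\pi=1/2$.

### A.4 The exact leading constant under concordance

Under monotone treatment response, the fact that $m$ lies between $\mu_0$ and $\mu_1$ is due to Manski [20]. We combine it with the offset assumption and the marginal constraint.

Put $V=v(m)$, $\bar m=Pm$ and $k=v(\bar m)/PV$, so that $\tau^\circ=2\sinh(\gamma/2)kV$. For measurable $z$ with $|z|\le1$, define

$$Hz=\frac{k^2V}{2}\left[(1-2m)z+\frac{(1-2\bar m)P(zV)}{v(\bar m)}-\frac{P((1-2m)zV)}{PV}\right],\qquad K=\sup_{|z|\le1}\|Hz\|.$$

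**Theorem 3 (formal version).**

*(a) Suppose that $0<\mu_t<1$, that the offset assumption and concordance hold, and that $\gamma\ne0$. Then $|\log(\tau^\circ/\tau)|\le|\beta|+|\gamma|/2$ almost surely.*

*(b) Fix an observational law with $\Pr(T=t,Y=y\mid X)\ge\epsilon$ for all $t,y$. Let $\mathcal I_\gamma$ be the set of CATEs of all concordant distributions that have this observational law, constant $\beta$ and marginal log odds-ratio $\gamma$. For small $|\gamma|$ this set is nonempty, and*

$$\inf_f\sup_{\tau\in\mathcal I_\gamma}\|f-\tau\|=K\gamma^2+O(|\gamma|^3),\qquad \sup_{\tau\in\mathcal I_\gamma}\|\tau^\circ-\tau\|=K\gamma^2+O(|\gamma|^3).$$

*Uniformly over $\mathcal I_\gamma$, $\operatorname{SD}(\tau)=k\operatorname{SD}(V)|\gamma|+O(\gamma^2)$. The implied constants depend only on $\epsilon$. Finally, $K>0$ unless $m=1/2$ almost surely.*

*Proof.* (a) By symmetry, assume $\beta>0$, so that $\gamma>0$. Let $0<y_0\le y\le y_1<1$, where $(y_0,y_1)$ has log odds-ratio $b>0$. Then

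$$y_1-y_0=(e^b-1)\,y_0(1-y_1)=(1-e^{-b})\,y_1(1-y_0).$$

Since $y_0(1-y_1)\le v(y)\le y_1(1-y_0)$, we get

$$e^{-b/2}\le\frac{y_1-y_0}{2\sinh(b/2)\,v(y)}\le e^{b/2}.$$

Apply this to $\mu_0\le m\le\mu_1$. Both $\tau/V$ and its weighted average $P\tau/PV$ are within a factor $e^{\beta/2}$ of $2\sinh(\beta/2)$. They are thus within a factor $e^\beta$ of each other.

Now apply it to $P\mu_0\le\bar m\le P\mu_1$. This shows that $P\tau$ is within a factor $e^{\gamma/2}$ of $2\sinh(\gamma/2)v(\bar m)$. The two comparisons give (a).

(b) If $\gamma=0$, then $\mathcal I_\gamma=\{0\}$, so assume $\gamma\neq0$. All remainders below are uniform in $x$ and over $\mathcal I_\gamma$.

By (2), $\mu_t\in[\epsilon,1-\epsilon]$. As in Appendix A.3, $\beta$ and $\tau$ are then $O(|\gamma|)$. Let $y=(\mu_0+\mu_1)/2$. Concordance says that $y=m+z\tau/2$ for some $z$ with $|z|\le1$.

Expand the logit symmetrically about $y$ and about $Py$. The even terms cancel, so

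$$\tau=\beta v(y)+O(|\gamma|^3),\qquad P\tau=\gamma v(Py)+O(|\gamma|^3).$$

Eliminating $\beta$ gives

$$\tau=\gamma\,\frac{v(Py)\,v(y)}{Pv(y)}+O(|\gamma|^3). \tag{13}$$

In particular $\tau=\gamma kV+O(\gamma^2)$, which proves the formula for $\operatorname{SD}(\tau)$. It also gives $y=m+\gamma kzV/2+O(\gamma^2)$. Hence

$$v(y)=V+\tfrac{\gamma k}{2}(1-2m)zV+O(\gamma^2),\qquad v(Py)=v(\bar m)+\tfrac{\gamma k}{2}(1-2\bar m)P(zV)+O(\gamma^2).$$

Substitution in (13) yields

$$\tau=\gamma kV+\gamma^2Hz+O(|\gamma|^3). \tag{14}$$

Since $\tau^\circ=\gamma kV+O(|\gamma|^3)$, the worst-case error of $\tau^\circ$ is at most $K\gamma^2+O(|\gamma|^3)$.

For the lower bound, we show that every $z$ occurs. Put $\mu_t=G_t((1-z)/2,m,b)$. This pair is concordant, has constant log odds-ratio $b$, and satisfies $y=m+z\tau/2$.

The value $M_P(\mu)$ is continuous in $b$ and has the sign of $b$. By Lemma 1,

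$$|M_P(\mu)|\ge4|P\tau|\ge4e^{-1}v(\epsilon)|b|\qquad\text{for }|b|\le1.$$

So for small $|\gamma|$, uniformly in $z$, some $b=O(|\gamma|)$ solves $M_P(\mu)=\gamma$. Then $|\mu_t-m|\le|b|/4\le\epsilon$. The value $m$ lies in the interval (2) at distance at least $\epsilon$ from both endpoints, so (2) holds.

Thus both $z$ and $-z$ give elements of $\mathcal I_\gamma$. By (14) and the linearity of $H$, these elements are at distance $2\gamma^2\|Hz\|+O(|\gamma|^3)$. Every $f$ is at least half this far from one of them. Taking the supremum over $z$ proves both equalities.

It remains to show that $K>0$. We have $P(Hz)=\frac k2(1-2\bar m)P(zV)$, so $z=1$ gives $Hz\ne0$ when $\bar m\ne1/2$. If $\bar m=1/2$ and $m$ is not constant, take $z=\mathbf 1\{m<1/2\}$. Then $(1-2m)z$ is not constant, so $Hz/V$ is not constant and $Hz\neq0$. ∎
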